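# THE PRICE OF CERTIFIED MEMORY: SPECTRAL-NORM CERTIFICATES CAN MAKE RECURRENT POLICIES EXPONENTIALLY LARGER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Products of spectral norms give uniform bounds on how a recurrent policy responds to its history. We prove that keeping these bounds moderate can force an exponential increase in network size. In the shell game with $N$ cups, an LSTM with $5\log_2N$ units is nearly optimal at every horizon. For horizons $H\ge N^2$, a policy with $L$ layers of width $d$, arbitrary nonlinear updates, and Euclidean norm-product certificate $\mathcal K$ beats chance by a constant only if $Ld^4\log(N+\mathcal K)=\Omega(N/\log^5N)$. At $H=N^2$, a time-varying construction matches the dependence on $\log\mathcal K$ up to logarithmic factors. For time-invariant stacks of nonexpansive layers on compact domains, with unrestricted finite depth, we determine the exact width needed to implement any finite-state controller with binary actions. This width is a group-theoretic invariant, and linear layers already attain it. In the shell game with $N\ge128$, width $N-1$ gives optimal control, while every narrower stack of this kind tends to chance on average over horizons. The obstruction depends on the norm: a recurrence of width $\log_2N$ solves the game and is nonexpansive in the maximum norm.

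## 1 INTRODUCTION

A guarantee on recurrent memory is useful only if a competent policy of reasonable size can satisfy it. The GAMPO paper (Anonymous, 2026) bounds the influence of past observations by multiplying worst-case spectral norms of joint-state Jacobians. Combined with a calibrated decoder and a stable filter, this bound controls the loss in a partially observable Markov decision process (POMDP). That paper notes that norm products can be loose, and its audits certify no window shorter than the episode. This leaves open whether better training or a different recurrent cell could always supply both good control and a moderate certificate.

The same question underlies the *price of stability* of Miller & Hardt (2019). They approximate contractive recurrences by finite-context models, find that stability costs little on several benchmarks, and ask whether it carries an intrinsic cost. Truncation does not settle the matter, because a recurrence with spectral norm one can retain information forever. Finite-state controllers always admit such a realization on one-hot vectors. The issue is whether certified memory can also be compact.

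The closest lower bounds on state tracking concern recurrences that are affine in their own state. Merrill et al. (2024; 2026) separate these from nonlinear recurrences under complexity assumptions. Shakerinava et al. (2026) study diagonal models, and Zubić et al. (2026) apply pointer chasing to multilayer state-space models. A block of affine updates has a short description, which is what a communication argument needs. A block of nonlinear updates can be an arbitrary Lipschitz map. We show that a Euclidean norm bound alone limits what such blocks compute. Table 1 compares these lines of work.

The contributions are (i) an unconditional tradeoff between size, certificate, and value in the shell game, valid at any depth once $H\ge N^2$; (ii) constructions showing that the resulting size gap is exponential and that, for time-varying policies at $H=N^2$, the dependence on the certificate is nearly tight; and (iii) an exact width formula for time-invariant nonexpansive stacks on compact domains. All three concern representation and hold regardless of the training method.

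## 2 Problem and Certified Recurrent Policies

Let $N=2^m\ge8$ and $[N]=\{0,\dots,N-1\}$. In the *shell game*, a ball starts under cup $P_0=0$. The observations $Y_1,\dots,Y_H$ are independent and uniform on $[N]^2$. For $y=(i,j)$, let $\tau_y$ exchange $i$ and $j$, with $\tau_y$ the identity if $i=j$. The hidden position evolves as

$$P_h=\tau_{Y_h}(P_{h-1}).$$

Preterminal actions are forced and earn nothing. The terminal action is a bit, and it earns one if it equals $P_H\bmod 2$. This is a terminal-decision POMDP with latent state $(P_h,Y_h)$. Its optimal value is one, and a random guess has value one-half.

Write $|\cdot|$ for the Euclidean norm. Logarithms are natural unless a base is shown. A *recurrent policy* with $L$ layers and width $d$ has state $Z_h=(Z_h^1,\dots,Z_h^L)$ in a product of compact sets $\mathcal Z_h^\ell\subset\mathbb R^d$. Starting from a fixed $Z_0$, it computes

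$$Z_h^\ell=\mathcal F_h^\ell(Z_{h-1}^1,\dots,Z_{h-1}^\ell,Y_h) \tag{1}$$

and takes action one with probability $g(Z_H)$. The maps are arbitrary and may depend on $h$. Narrower layers are padded with zeros. A stack whose layers read the newly updated states below them takes the form (1) after substitution. An LSTM with $u$ units is one layer of width $2u$.

**Definition 1** (Spectral certificate)**.** *Let $\Lambda_h$ be nonnegative lower-triangular matrices with positive diagonals, let $\beta_h$ be nonnegative vectors, and let $\kappa$ be a positive vector. Suppose that throughout the domains*

$$|\mathcal F_h^\ell(z,y)-\mathcal F_h^\ell(\tilde z,\tilde y)|\le\sum_{j\le\ell}\Lambda_h^{\ell j}|z^j-\tilde z^j|+\beta_h^\ell\,\mathbf 1\{y\ne\tilde y\},$$

$$|g(z)-g(\tilde z)|\le\sum_\ell\kappa^\ell|z^\ell-\tilde z^\ell|.$$

*Then the policy has certificate*

$$\mathcal K=\sum_{s=1}^H\kappa^\top\Lambda_H\cdots\Lambda_{s+1}\beta_s. \tag{2}$$

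The $s$th term bounds the effect of observation $s$ on the terminal action probability. For differentiable maps on convex domains, the gains can be taken from suprema of spectral norms of Jacobian blocks. When $L=1$, this choice gives $\mathcal K=L_ZD_XT_H(0)$ in the notation of Anonymous (2026): the full memory tail multiplied by the input diameter and the Lipschitz constant of the head. Quadratic norms that depend on the layer and stage are covered by a change of coordinates.

## 3 Compact Memory Without a Spectral Constraint

The shell game needs little memory, and solving it does not require exploding derivatives.

**Proposition 2** (Three solutions)**.** *Each of the following holds for one time-invariant, single-layer policy at all horizons.*

*(a) For any $\epsilon>0$, an LSTM with $5m$ units, reading the binary digits of $Y_h$, has value at least $1-\epsilon$.*

*(b) A piecewise-linear recurrence on $[0,1]^m$ has value one and is nonexpansive in the maximum norm. Every composition of its updates is therefore $\sqrt m$-Lipschitz in the Euclidean norm.*

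*(c) An orthogonal linear recurrence of width $N-1$ has value one and certificate $\mathcal K=H$.*

Policy (c) is the exact belief filter. It has a small certificate but is exponentially wider than (a) and (b).

## 4 From Certificates to Control Lower Bounds

### 4.1 The size–certificate tradeoff

**Theorem 3** (Price of a spectral certificate)**.** *There is an absolute constant $C$ with the following property. In the shell game with $H\ge N^2$, every recurrent policy with $L$ layers, width $d$, and certificate $\mathcal K$ has value*

$$V\le\frac12+C\sqrt{\frac{L\,d^4\,\log^5N\,\log(N+\mathcal K)}{N}}. \tag{3}$$

The theorem allows exact real arithmetic and places no limit on the number of parameters in an update. Rearranging (3) gives two consequences.

**Corollary 4** (Exponential gap)**.** *Fix $\gamma>0$, let $N\to\infty$, and consider policies of value at least $1/2+\gamma$ at horizons $H\ge N^2$.*

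*(a) If $\log\mathcal K\le N^{o(1)}$, then $Ld^4\ge N^{1-o(1)}$.*

*(b) If $Ld\le\log^aN$ for a fixed $a$, then $\log\mathcal K=\Omega(N/\log^{4a+5}N)$.*

In particular, every sufficiently accurate LSTM of the size in Proposition 2(a) has certificate $\exp(\Omega(N/\log^9N))$. The same holds for policy (b), although its true multistep Lipschitz constants never exceed $\sqrt{\log_2N}$.

**Proposition 5** (Matching certificate)**.** *For every $H\ge2$, a time-varying policy with one layer of width one has value one and $\log\mathcal K=O(N\log N\log H)$.*

At $H=N^2$, the best certificate among policies of polylogarithmic size that beat chance by a constant is thus $\exp(\widetilde\Theta(N))$, where the tilde hides powers of $\log N$.

Strict filter contraction does not by itself remove the gap. Suppose that at each stage the ball is secretly moved to a uniform cup with probability $1-\rho$. The Bayes update then contracts total variation by $\rho$, and every policy's advantage over one-half is multiplied by $\rho^H$. For $\rho=1-1/H$, bound (3) still holds while the optimal value is at least $5/8$.

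### 4.2 Simulation and pointer chasing

The proof divides the history among $k$ players. In each *round*, all players simultaneously broadcast messages of prescribed lengths. A message may depend on the player's input, earlier broadcasts, and public randomness. Passing the recurrent state from player to player would take $k$ rounds. A certificate allows them to finish in half that number.

**Lemma 6** (Certified simulation)**.** *There is an absolute constant $C_0$ with the following property. For a policy with $L$ layers, width $d$, and certificate $\mathcal K$, set*

$$n=\lceil C_0d\log^2N\rceil,\qquad J=3+\left\lceil\frac{\log(1+\mathcal K)}{\log N}\right\rceil,\qquad k=LJn,$$

*and suppose $k\le N$. Split the history into a public prefix and $k$ consecutive blocks, one per player. There is a protocol with at most $k/2$ rounds and $O(LJd^4\log^6N)$ bits per player that, on every history, computes $g(Z_H)$ to within $6/N$ with probability at least $1-1/N$.*

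The ball itself cannot be followed this quickly unless each player sends order $N$ bits.

**Lemma 7** (Pointer chasing in half the rounds)**.** *Let $k\ge4$ players have independent finite-valued inputs, where input $t$ determines a uniformly distributed permutation $\pi_t$ of $[N]$. Fix $p_0$ and put $p_t=\pi_t(p_{t-1})$. Suppose a protocol has at most $k/2$ rounds and each player sends at most $B\ge\log_2(N+1)$ bits in total. Then any guess based on the transcript equals $p_k\bmod2$ with probability at most*

$$\frac12+8e^2\frac BN+2e^2\sqrt{\frac BN}.$$

Two features make (3) linear in $\log\mathcal K$ under the square root. The simulation overlaps its work on different layers and precision levels, and the bound in Lemma 7 does not deteriorate with $k$.

## 5 Exact Width of Stationary Nonexpansive Policies

When a single network must serve all horizons, the required width can be found exactly.

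**Definition 8** (Stationary nonexpansive stack)**.** *A recurrent policy is a stationary nonexpansive stack if its compact domains, update $\mathcal F$, and head $g$ do not depend on the stage or horizon, $\mathcal F$ and $g$ are continuous, and each $\mathcal F^\ell$ is $1$-Lipschitz in its own state $z^\ell$.*

With fixed gains and positive $\beta$, certificate (2) grows subexponentially in $H$ exactly when all diagonal gains are at most one. Definition 8 imposes this condition and asks only for continuity between layers.

A *finite-state controller* is a minimal deterministic automaton over a finite alphabet, with a binary action attached to each state. Its transition monoid is the set of state maps induced by input words. For a finite simple group $T$, define

$$r(T)=\min\{d:\ T\text{ is a quotient of a finite subgroup of }O(d)\}.$$

For a controller $\mathcal A$, let $r(\mathcal A)$ be the maximum of $r(T)$ over all simple quotients $T$ of groups contained in its transition monoid. If there are none, put $r(\mathcal A)=1$.

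**Theorem 9** (Width formula)**.** *A stationary nonexpansive stack of width $d$ and some finite depth can reproduce the action of $\mathcal A$, with probability at least $2/3$ after every input word, if and only if $d\ge r(\mathcal A)$. In that case, layers affine in their own state reproduce it with probability one.*

Under these conditions, nonlinear feedback within a layer does not save even one dimension. In the shell game, a network just below the threshold also fails on typical histories.

**Theorem 10** (Threshold at the belief dimension)**.** *Let $N\ge128$. Fix a stationary nonexpansive stack of width at most $N-2$ and any finite depth, and let $V_H$ be its shell-game value at horizon $H$. Then*

$$\lim_{n\to\infty}\frac1n\sum_{H=1}^n\Big|V_H-\frac12\Big|=0.$$

By Proposition 2(c), width $N-1$ gives $V_H=1$ for every $H$. The proofs rest on a rigidity property. In a stationary regime, a layer that never increases distances must preserve them on its conditional support. It then acts through rotations, and a simple group with $r(T)>d$ remains invisible to those rotations at every depth.

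## 6 Discussion and Conclusion

The looseness of spectral memory bounds can be unavoidable. In the shell game with $H\ge N^2$, no policy of polylogarithmic size combines a constant advantage over chance with a certificate below $\exp(N/\operatorname{polylog}N)$. For stationary nonexpansive stacks and $N\ge128$, long-run control requires a layer as wide as the belief simplex.

These conclusions concern uniform Euclidean bounds on individual updates. They do not cover sampled Jacobians, state-dependent metrics, or other norms, and Proposition 2(b) shows that the maximum norm avoids the obstruction in this game. Theorem 10 gives no convergence rate. At $H=N^2$, the least width of a single layer with a polynomial certificate and constant advantage lies between $N^{1/4-o(1)}$ and $N-1$. Its exponent remains open.

# SUPPLEMENTARY MATERIAL

## A Relation to Prior Work and Scope of the Claims

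Table 1: Closest results and the distinction made here.

| Line of work | Established result | Present distinction |
|---|---|---|
| Anonymous (2026) | Norm-product memory tail and conditional control bounds | A lower bound on the tail of every small, competent shell-game policy |
| Miller & Hardt (2019) | Finite-context approximation under contraction | An exponential size cost that persists at spectral norm one |
| Merrill et al. (2024; 2026) | Conditional separations for linear recurrences | An unconditional separation for nonlinear certified recurrences |
| Zubić et al. (2026) | Communication bounds from affine block summaries | Arbitrary Lipschitz blocks in exact arithmetic |
| Shakerinava et al. (2026) | State-tracking limits of diagonal models | An exact width formula for stationary nonexpansive stacks |

Several techniques come from earlier work. Estimating a Gaussian convolution near a query point by reweighting samples is taken from parallel convex optimization (Bubeck et al., 2019; Carmon et al., 2023). Gonzalez et al. (2025) connect the stability of smooth recurrences to their parallel evaluation. Lemma 7 belongs to the pointer-chasing tradition of Nisan & Wigderson (1993), and its exposure of likely coordinates is a simple form of the density restoration used by Mao et al. (2025). Liu et al. (2023) apply Krohn–Rhodes theory to neural sequence models. Reducing an isometric extension to a compact group extension is classical (Zimmer, 1976).

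## B Proofs

### B.1 Cited results

We use the following published theorems.

**(F1)** A $1$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a $1$-Lipschitz extension to $\mathbb R^d$ (Kirszbraun, 1934).

**(F2)** For $N\ge10$ and $c>0$, a product of at least $\frac12N\log N+cN$ independent copies of $\tau_{Y_1}$ is within total variation $O(e^{-2c})$ of uniform (Diaconis & Shahshahani, 1981).

**(F3)** Let $(X,\mu,\theta)$ be an ergodic system on a standard probability space, and let $c$ be a measurable map from $X$ to a compact metrizable group. Consider an ergodic invariant law of $(x,a)\mapsto(\theta x,c(x)a)$ with marginal $\mu$. There is a closed subgroup $K$ such that, for almost every $x$, the conditional law of $a$ is Haar measure on a left coset of $K$ (Zimmer, 1976; Glasner, 2003, Chapter 3).

**(F4)** A compact Lie group has a finite subgroup meeting every connected component (Borel & Serre, 1964, Lemme 5.11, applied to the complexification).

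**(F5)** For $d\ge71$, every finite subgroup of $GL_d(\mathbb C)$ has an abelian normal subgroup of index at most $(d+1)!$ (Collins, 2007).

**(F6)** Every finite automaton is a homomorphic image of a subautomaton of a finite cascade of two-state identity-reset automata and simple-group automata. Each group can be chosen as a quotient of a group in the transition monoid (Krohn & Rhodes, 1965).

### B.2 Constructions

To prove Proposition 2(a), let $\chi(x)=\mathbf 1\{x>1/2\}$, and let subscript $b$ denote the $b$th binary digit. For integers $p,i$ and a bit $e$, we have $\chi(p-i+e)-\chi(p-i)=e\,\mathbf 1\{p=i\}$. The digits of $p'=\tau_{(i,j)}(p)$ are therefore

$$p'_b=\chi(p_b)+\chi(p-i+j_b)-\chi(p-i+i_b)+\chi(p-j+i_b)-\chi(p-j+j_b).$$

Assign one unit to each of these $5m$ thresholds. The position and its digits are linear in the unit values. Each threshold argument $x$ is thus linear in the previous unit values and the input digits. The all-zero state represents $P_0=0$.

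For a large $\mu$, give each LSTM unit input gate $\operatorname{sigmoid}(\mu(x-1/2))$, forget gate $\operatorname{sigmoid}(-\mu)$, output gate $\operatorname{sigmoid}(\mu)$, and candidate $\tanh\mu$. Here $x$ is computed from the previous hidden outputs divided by $\tanh1$. Choose $\delta>0$ so that errors of at most $\delta$ in these normalized outputs change every argument by at most $1/4$. For large enough $\mu$, one update preserves both this error bound and the bound $2$ on cell magnitudes. Induction gives both bounds at every stage. A steep logistic head on the lowest digit then has value at least $1-\epsilon$.

For (b), identify a cup with its digit vector. Put $E_i(z)=1-\|z-i\|_\infty$ and

$$\mathcal F(z,(i,j))_b=\max\big\{\min(E_i(z),j_b),\ \min(E_j(z),i_b),\ \min(1-E_i(z),1-E_j(z),z_b)\big\}.$$

This map preserves $[0,1]^m$ and performs the swap on its vertices. Minima and maxima preserve the Lipschitz constant one in $\|\cdot\|_\infty$. The head reads the lowest digit.

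For (c), let the domain consist of the $N$ vertices of a regular simplex with unit edges, centered at the origin of $\mathbb R^{N-1}$. Every permutation of the vertices is induced by an orthogonal map. We may take $\Lambda_h=\beta_h=\kappa=1$. □

To prove Proposition 5, number the permutations of $[N]$ by $0,\dots,N!-1$, with $0$ the identity. Put $M=4N!$ and $a=\lfloor\log_2H\rfloor$. The domain at stage $h$ consists of the numbers

$$z=\sum_{i=0}^ac_iM^{-i},$$

where each $c_i$ is a permutation code and $c_i=0$ whenever binary digit $i$ of $h$ is zero. At stage $h$, let $j$ index the lowest nonzero digit of $h$. The update sets $c_j$ to the code of $\tau_{Y_h}\circ c_0\circ\dots\circ c_{j-1}$ and then sets $c_0,\dots,c_{j-1}$ to zero. It maintains

$$c_0\circ\dots\circ c_a=\tau_{Y_h}\circ\dots\circ\tau_{Y_1}.$$

Two states whose codes first differ at index $i$ are at distance at least $\frac34M^{-i}$. Before the update $c_j=0$, so $i\ne j$. If $i>j$, the update translates both states by the same amount. If $i<j$, their images differ by at most $\frac14M^{-(j-1)}\le\frac14M^{-i}$. Hence we may take $\Lambda_h=1$ and $\beta_h=M$. The head that decodes the ball's parity permits $\kappa=2M^a$, giving $\mathcal K\le2HM^{a+1}$. □

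### B.3 Simulation of certified policies

We first refine a trajectory on a short window.

**Lemma 11** (Window refinement)**.** *For a sufficiently large absolute constant $C_0$, suppose $n=\lceil C_0d\log^2N\rceil\le N$. Player $t\le n$ holds a $1$-Lipschitz map $G_t:\mathbb R^d\to\mathbb R^d$, and $x_t=G_t(x_{t-1})$. The point $x_0$, a radius $r>0$, and guesses $c_t$ with $|c_t-x_t|\le r$ are public. In at most $n/4$ rounds and with $O(d^4\log^6N)$ bits each, the players can publicly estimate all $x_t$ to within $r/N^3$, with probability at least $1-N^{-3}$.*

*Proof.* Follow $G_t$ by projection onto the ball of radius $r$ around $c_t$. This preserves the Lipschitz bound and the trajectory. For $\sigma\ge0$ and a standard Gaussian vector $\xi$, let $G_t^\sigma(x)=\mathbb E\,G_t(x+\sigma\xi)$, and let $x^\sigma$ be the trajectory of these maps from $x_0$. Jensen's inequality gives

$$|G_t^\sigma(x)-G_t^{\sigma'}(x')|^2\le\mathbb E|x-x'+(\sigma-\sigma')\xi|^2=|x-x'|^2+d(\sigma-\sigma')^2.$$

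Thus each $G_t^\sigma$ is $1$-Lipschitz, and iteration yields

$$\max_t|x_t^\sigma-x_t^{\sigma'}|\le\sqrt{dn}\,|\sigma-\sigma'|. \tag{4}$$

Suppose that public points $u_t$, with $u_0=x_0$, are within $\sigma/2$ of $x_t^\sigma$. We show that one round reduces this error to $\sigma/4$.

Using fresh public Gaussians $\xi_1,\dots,\xi_s$, independent across players, player $t$ announces $G_t(u_{t-1})$ and all $G_t(u_{t-1}+\sigma\xi_a)$. These values define

$$\widehat G_t(u_{t-1}+\sigma v)=G_t(u_{t-1})+\frac1s\sum_{a=1}^sw_a\big[G_t(u_{t-1}+\sigma\xi_a)-G_t(u_{t-1})\big],$$

where $w_a=\exp(\langle v,\xi_a\rangle-|v|^2/2)$. By the Gaussian change of measure, this is an unbiased estimate of $G_t^\sigma(u_{t-1}+\sigma v)$. For $|v|\le1$, each summand has second moment at most

$$\sigma^2\,\mathbb E[w_a^2|\xi_a|^2]=\sigma^2e^{|v|^2}(d+4|v|^2)\le14d\sigma^2.$$

To obtain finite messages, round each announced coordinate randomly and without bias to a grid of mesh $\sigma/\sqrt s$. The estimate remains unbiased. It changes by at most $(1+2\bar w)\sigma\sqrt{d/s}$, where $\bar w$ is the mean weight and $\mathbb E\bar w^2\le e$. For $|v|\le1$, its mean squared error is therefore at most $C_1d\sigma^2/s$, with $C_1$ absolute.

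Everyone can now compute $y_0=x_0$ and $y_t=\widehat G_t(y_{t-1})$ without further communication. Let $t_*$ be the first $t$ with $|y_t-x_t^\sigma|>\sigma/12$. For $t\le t_*$ we have $|y_{t-1}-u_{t-1}|\le\sigma$. Player $t$'s samples are independent of $y_0,\dots,y_{t-1}$, so on this event

$$\mathbb E\big[|y_t-x_t^\sigma|^2\mid y_0,\dots,y_{t-1}\big]\le|y_{t-1}-x_{t-1}^\sigma|^2+C_1d\sigma^2/s.$$

Stopping at $\min(t_*,n)$ gives $\Pr(t_*\le n)\le144C_1nd/s$. Choose $s=O(nd)$ so that this is at most $1/4$.

Run $O(\log N)$ independent copies in the same round. With probability at least $1-N^{-4}$, more than half of the resulting paths are uniformly within $\sigma/12$ of $x^\sigma$. Select a path that is uniformly within $\sigma/6$ of more than half of the paths, or any path if none qualifies. On the stated event such a path exists and is within $\sigma/4$ of $x^\sigma$.

Start with $\sigma=2r$ and $u_t=c_t$. This is valid because $G_t^\sigma$ takes values in the ball of radius $r$ around $c_t$. After each round, replace $\sigma$ by $\sigma'=\sigma(1-1/(8\sqrt{dn}))$. By (4), the selected path is within $3\sigma/8\le\sigma'/2$ of $x^{\sigma'}$, so the next round can begin.

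Stop after the first round with $\sigma\le r/(2N^4)$. By (4), the final path is within $(1/4+\sqrt{dn})\sigma\le r/N^3$ of $x$. The number of rounds is at most

$$2+8\sqrt{dn}\log(4N^4)\le n/4$$

when $C_0$ is large, and a union bound gives the failure probability. Every announced value lies in a public ball of radius $r$, and $\sigma\ge r/(4N^4)$, so each coordinate takes $O(\log N)$ bits. Each player sends $O(n\cdot\log N\cdot s\cdot d\log N)=O(d^4\log^6N)$ bits. □

To prove Lemma 6, first normalize the policy. The vector $\omega_h^\top=\kappa^\top\Lambda_H\cdots\Lambda_{h+1}$ has positive entries. Multiply $Z_h^\ell$ by $\omega_h^\ell$ and put $\|z\|=\sum_\ell|z^\ell|$. The new gains are $\omega_h^\ell\Lambda_h^{\ell j}/\omega_{h-1}^j$, so each column of each gain matrix sums to one. The new head gains are one, and the input gains sum to $\mathcal K$. Consequently:

- Each layer is $1$-Lipschitz in its own state.
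- The head, the full update, and the update of the first $\ell$ layers are $1$-Lipschitz in $\|\cdot\|$.
- At any stage, the states produced by two histories differ by at most $\mathcal K$ in $\|\cdot\|$.

Let $\Phi_t$ be the composition of the updates in player $t$'s block. It inherits the triangular form and the Lipschitz bounds. The players will produce public estimates $\hat z_t^\ell$ of the states at the block boundaries. The initial state $\hat z_0$ is known exactly from the prefix.

Put $\varepsilon=N^{-3}$. Once the estimates $\hat z_{t-1}^{<\ell}$ are available, player $t$ uses (F1) to extend $\Phi_t^\ell(\hat z_{t-1}^{<\ell},\cdot)$ to a $1$-Lipschitz map $G_t$ on $\mathbb R^d$. Define the target for layer $\ell$ by $x_0=\hat z_0^\ell$ and $x_t=G_t(x_{t-1})$. These points lie in the layer's domains. We will find estimates in the same domains that satisfy

$$|\hat z_t^\ell-x_t|\le3\varepsilon,\qquad\text{and hence}\qquad|\hat z_t^\ell-\Phi_t^\ell(\hat z_{t-1})|\le6\varepsilon. \tag{5}$$

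Assume (5) for the lower layers up to boundary $t$. Then $(\hat z_t^{<\ell},x_t)$ is within $6kL\varepsilon\le6/N\le1$ of the true state of the first $\ell$ layers. The state produced by any fixed reference history therefore gives a public guess within $r_0=1+\mathcal K$ of $x_t$.

Divide the players into $w=LJ$ consecutive windows of $n$ players each. Layer $\ell$ receives $J$ passes, and pass $i$ reduces the error to $r_i=r_0N^{-i}$. In each window, pass $i$ applies Lemma 11 with radius $2r_{i-1}$. It uses the guesses from pass $i-1$ and starts from its own estimate at the end of the preceding window, or from $x_0$ in the first window.

If that starting point is within $r_i$ of the target, its trajectory stays within $r_i$ of the target. The promise of Lemma 11 then holds, and the window adds at most $2r_{i-1}/N^3=2r_i/N^2$ to the error. There are at most $N$ windows, so by induction the error stays at most $r_i$ throughout the pass. Since $r_J\le\varepsilon$, moving each final estimate to the nearest point of a fixed finite $\varepsilon$-net of its domain gives (5).

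It remains to schedule the passes. Number them $q=1,\dots,w$ by $q=(\ell-1)J+i$. The work of pass $q$ in window $j$ depends only on pairs $(q',j')\ne(q,j)$ with $q'\le q$ and $j'\le j$. Perform it in slot $q+j-1$, where each slot has $\lfloor n/4\rfloor$ rounds. Jobs in one slot involve different players, and the number of rounds is at most

$$(2w-1)n/4\le k/2.$$

Each player takes part in $LJ$ jobs, which gives the communication bound. All $w^2\le N^2$ jobs succeed with probability at least $1-1/N$. On that event, (5) yields $|g(\hat z_k)-g(Z_H)|\le6kL\varepsilon\le6/N$. □

### B.4 Pointer chasing and the control bound

To prove Lemma 7, fix the public randomness. We reveal additional information about players $t<k$, which can only help the guesser. Call a pair $(t,x)$ an *edge*. Some edges will be marked *exposed*, in which case $\pi_t(x)$ is public.

After each round, repeat the following step for each player $t<k$, choosing candidates in a fixed order. If an unexposed edge $(t,x)$ and a value $y$ satisfy

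$$q=\Pr\{\pi_t(x)=y\mid\text{public information}\}>2e^2/N,$$

reveal whether $\pi_t(x)=y$, and expose the edge if the answer is yes. Once $N/2$ edges of a player are exposed, reveal that player's permutation and expose all its edges. No question is repeated, so the procedure ends. Each message or answer depends on one player's input and earlier public information. The inputs therefore remain conditionally independent.

We first count exposed edges. For a player with $f$ exposed edges, let

$$D=\log(N-f)!-\operatorname{Ent}(\pi_t\mid\text{current public information}),$$

where $\operatorname{Ent}$ is the Shannon entropy of the conditional law. Then $D\ge0$, and initially $D=0$. A $b$-bit message from this player increases $D$ by at most $b\log2$ in expectation. Information about other players leaves it unchanged. While $f<N/2$, a question changes $D$ in expectation by

$$q\log\frac1q+(1-q)\log\frac1{1-q}-q\log(N-f)\le q\left(1+\log\frac2{qN}\right)\le-q,$$

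and increases $f$ in expectation by $q$. Hence questions expose at most $B$ of this player's edges in expectation. Revealing the full permutation at most doubles the count, so the expected total is at most $2B$.

Call $p_t$ *known* if the path edges $(1,p_0),\dots,(t,p_{t-1})$ are all exposed. This event is determined by public information. At the start of every round, and at the end of the protocol, an unknown $p_t$ with $t<k$ satisfies

$$\max_x\Pr\{p_t=x\mid\text{public information}\}\le2e^2/N. \tag{6}$$

Indeed, the bound holds just after the first unexposed path edge, and applying an independent random permutation cannot increase the largest point probability.

Call the path edge $(t,p_{t-1})$ *early* if it is exposed by the procedure following a round at whose start $p_{t-1}$ was unknown. Given the public information at that start, the set of newly exposed edges of player $t$ depends only on that player's input. It is thus independent of $p_{t-1}$. Summing (6) over rounds shows that each path edge is early with probability at most $4e^2B/N$.

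Each round exposes at most one path edge that is not early. If $p_{k-1}$ is known at the end, at least $k-1-k/2\ge k/4$ path edges are therefore early. By Markov's inequality, this has probability at most $16e^2B/N$. It contributes at most half that amount to the advantage.

For the remaining event, let $\theta_x$ be the final conditional probability that $\pi_k(x)$ is odd. The string $(\pi_k(x)\bmod2)_x$ initially has entropy

$$\log\binom N{N/2}\ge N\log2-\log(N+1),$$

and the protocol reduces this by at most $B\log2$ in expectation. A bit with mean $\theta$ has entropy at most $\log2-2(\theta-1/2)^2$. Subadditivity now gives $\mathbb E\sum_x(\theta_x-1/2)^2\le B$.

If $p_{k-1}$ is unknown, (6) and conditional independence bound the conditional advantage by $(2e^2/N)\sum_x|\theta_x-1/2|$. By Cauchy–Schwarz, its expectation is at most $2e^2\sqrt{B/N}$. Adding the two contributions proves the lemma. □

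To prove Theorem 3, let $\Delta$ be the square root in (3). By enlarging $C$, we may assume that $\Delta$ is below a small absolute constant, which also forces $N$ to be large. The parameters of Lemma 6 satisfy $J=O(\log(N+\mathcal K)/\log N)$. Its number of players and its bits per player are therefore

$$k=O(N\Delta^2/\log^4N),\qquad B=O(N\Delta^2).$$

Pad the messages if necessary so that $B\ge\log_2(N+1)$. With block length $n_0=\lceil2N\log N\rceil$, we have $k\le N$ and $kn_0\le N^2\le H$.

Condition on the first $H-kn_0$ observations, and give the remaining blocks to the players. By (F2), each block's permutation is within total variation $O(N^{-3})$ of uniform. Modify each block's law by drawing a uniform permutation and then drawing the block conditionally on that product. This is possible because every permutation is a product of $n_0$ maps $\tau_y$. The joint law changes by $O(kN^{-3})$ in total variation.

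Run the protocol of Lemma 6 and guess one with the probability it computes. The success probability is within $O(1/N)$ of the policy's value given the prefix. Lemma 7 bounds it by $1/2+O(\Delta)$. Since $1/N=O(\Delta)$, averaging over prefixes proves (3). □

### B.5 Rigidity and the width formula

**Proposition 12** (Invisible simple groups)**.** *Let $G$ be a finite group with a simple normal subgroup $T$. Let $\mathcal F$ be the update of a stationary nonexpansive stack of width $d<r(T)$. Suppose $(S_h,Y_h,Z_h,\Sigma_h)_{h\in\mathbb Z}$ is a stationary process with*

$$Z_h=\mathcal F(Z_{h-1},Y_h),\qquad\Sigma_h=\tau_{Y_h}\Sigma_{h-1}\in G.$$

*Assume that $Y$ is i.i.d. on a finite alphabet, that the steps $\tau_{Y_h}\in G$ define an irreducible aperiodic walk, and that $S$ is finite-valued and independent of $Y$. Then the law of $\Sigma_0$ given $(S,Y,Z)$ is invariant under right multiplication by $T$.*

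*Proof.* By ergodic decomposition, we may assume that the whole process is ergodic. The assumptions on $(S,Y)$ persist because the product of an ergodic process and an i.i.d. process is ergodic. Let $X_\ell$ be the entire two-sided path of $(S,Y,Z^1,\dots,Z^\ell)$. We prove by induction that the law of $\Sigma_0$ given $X_\ell$ is right $T$-invariant.

For $\ell=0$, consider the stationary law under which $\Sigma_0$ is uniform and independent of $(S,Y)$. It is the product of the ergodic process $S$ and the mixing chain $(Y,\Sigma)$, so it is ergodic. Since $G$ is finite, the actual law of $(S,Y,\Sigma)$ is absolutely continuous with respect to it. Being invariant, the actual law must equal it.

For the induction step, let $\nu_h$ be the law of $Z_h^\ell$ given $X_{\ell-1}$, and let $m_h$ be its mean. Given $X_{\ell-1}$, the update of layer $\ell$ is a fixed $1$-Lipschitz map that carries $\nu_{h-1}$ to $\nu_h$. Thus

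$$\iint|z-z'|^2\,d\nu_h(z)\,d\nu_h(z')$$

is nonincreasing in $h$. It is also bounded and stationary, so it is almost surely constant in $h$. The update therefore preserves all distances on the support of $\nu_{h-1}$ and agrees there with a rigid motion of $\mathbb R^d$. This gives

$$Z_h^\ell-m_h=R_h(Z_{h-1}^\ell-m_{h-1}),\qquad R_h\in O(d).$$

Choose $R_1$ measurably in $X_{\ell-1}$ from the nonempty compact set of valid matrices, and define the other $R_h$ by shifting.

Adjoin an independent Haar-distributed $W_0\in O(d)$ and extend it to all $h\in\mathbb Z$ by $W_h=R_hW_{h-1}$. The enlarged process is stationary. The vector $v=W_h^{-1}(Z_h^\ell-m_h)$ does not depend on $h$, so it is deterministic on almost every ergodic component. Work on such a component. The law of $(X_{\ell-1},\Sigma)$ is unchanged because it was ergodic. Moreover, $Z_h^\ell=m_h+W_hv$, so $X_\ell$ is a function of $(X_{\ell-1},W_0)$.

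By (F3), the law of $(W_0,\Sigma_0)$ given $X_{\ell-1}$ is Haar measure on a left coset of a closed subgroup $K\le O(d)\times G$. By the induction hypothesis, the projection of $K$ to $G$ contains $T$. It follows that

$$T_0=\{t\in T:(I,t)\in K\}$$

is normal in $T$.

Suppose $T_0$ is trivial. Then $K\cap(O(d)\times T)$ embeds in $O(d)$ as a closed subgroup and maps continuously onto $T$. This map is constant on connected components. By (F4), a finite subgroup of $O(d)$ maps onto $T$, contradicting $d<r(T)$.

Hence $T_0=T$. Right multiplication of $\Sigma_0$ by an element of $T$ preserves the law of $(X_{\ell-1},W_0,\Sigma_0)$, and therefore that of $(X_\ell,\Sigma_0)$. Averaging over the components completes the induction. □

To prove Theorem 10, we first show that $r(A_N)>N-2$ for the alternating group $A_N$. Suppose a finite subgroup of $O(N-2)$ maps onto $A_N$. The abelian normal subgroup in (F5) has trivial image, because $A_N$ is simple and nonabelian. This gives $N!/2\le(N-1)!$, which is false.

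Let $\Sigma_h=\tau_{Y_h}\circ\dots\circ\tau_{Y_1}$, and choose deterministic signs $S_h\in\{-1,1\}$ with $S_h(V_h-1/2)=|V_h-1/2|$. Then

$$\Big|V_h-\frac12\Big|=\mathbb E\Big[S_h\Big(\frac12-g(Z_h)\Big)(-1)^{\Sigma_h(0)}\Big]. \tag{7}$$

Extend $(S,Y,Z,\Sigma)$ arbitrarily to nonpositive times, and average its law over the first $n$ shifts. By compactness, any subsequence of these averages has a weakly convergent further subsequence. The limit is a two-sided stationary process. It obeys both recursions by continuity, and its $Y$ is i.i.d. and independent of $S$.

Apply Proposition 12 with $G$ the symmetric group and $T=A_N$. The walk is irreducible, and it is aperiodic because the identity step has positive probability. Since $A_N$ is transitive, $\Sigma_0(0)$ is uniform given $(S,Z)$. The continuous integrand in (7) therefore has mean zero under every limit law, which proves the theorem. □

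To prove necessity in Theorem 9, suppose that a stack of width $d$ reproduces $\mathcal A$. By minimality, a finite list of words distinguishes all pairs of controller states. If two reachable network states represent different controller states, one of these words makes their action probabilities differ by at least $1/3$. Uniform continuity then separates such network states by a fixed positive distance. The controller state is thus a continuous function on the closure of the reachable network states.

Let $G$ be a group in the transition monoid with simple quotient $T$. It acts faithfully by permutations on the image $Q$ of its identity element. For each $q\in Q$, take a copy of the stack started at a reachable state representing $q$. Listing the layers of all copies gives one stack of width $d$. Choose a word for each element of $G$ and treat these words as single letters. Composition preserves continuity, triangularity, and nonexpansiveness of each layer in its own state.

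Feed this stack independent uniform letters, and let $\Sigma_h$ be the image in $T$ of the accumulated product. Because the action on $Q$ is faithful, $\Sigma_h$ is a continuous function of the combined state. Take a stationary limit as above, with constant $S$. In that limit $\Sigma_0$ is still a function of $Z_0$, so its conditional law is not right $T$-invariant. Proposition 12, with both groups equal to $T$, forces $d\ge r(T)$.

For sufficiency, realize each component of the cascade in (F6) by one layer. An identity-reset component uses the maps $z\mapsto z$, $z\mapsto0$, and $z\mapsto1$ on $\{0,1\}$. For a simple-group component $T$, choose a finite $\Gamma\le O(d)$ mapping onto $T$ and a vector $v$ with trivial stabilizer. Such a vector exists because finitely many proper subspaces cannot cover $\mathbb R^d$.

Use the orbit $\Gamma v$ as the domain, with $\gamma v$ representing the image of $\gamma$ in $T$. Multiplication by an element of $T$ is implemented by a chosen lift in $\Gamma$, selected from the input and the lower states. Every layer is affine and nonexpansive in its own state. The domains are finite, so the updates and the head that outputs the controller's action are continuous. □
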